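\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A short convergence proof for the power method\\ for mixed Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sn}[2]{\lVert #1\rVert_{S_{#2}}}
\newcommand{\mixed}{\lVert\Phi\rVert_{S_p\to S_q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Let $1<p,q<\infty$ and let $\Phi\ne0$ be a completely positive map with $\Phi^*\Phi$ fully indecomposable. ShahverdiKondori and Chan showed that the power method computes the $S_p\to S_q$ norm of $\Phi$ if its iteration map is a strict contraction in Hilbert's projective metric. We give a short proof from H\"older's inequality and compactness. It uses no fixed point theorem, and the contraction hypothesis enters in one line. A separate argument shows that this hypothesis can be dropped when $p\ge q$.

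\section{Introduction}

The $p\to q$ norm of a matrix $M\in\R^{m\times n}$ is the maximum of
$$f_M(x)=\frac{\lVert Mx\rVert_q}{\lVert x\rVert_p},\qquad x\neq0 .$$
Boyd's power method \cite{boyd} looks for this maximum by iterating the map $S_M(x)=J_{p^*}(M^TJ_q(Mx))$, where $J_r$ is the gradient of the $\ell^r$ norm and $1/r+1/r^*=1$. For $\ell^p$ norms, a theorem of Gautier, Hein and Tudisco reads as follows.

\begin{thm}[\cite{ght}, Theorem 4.2]
Let $1<p,q<\infty$, and let $M$ have nonnegative entries with $M^TM$ irreducible. Suppose that $S_M$ has Lipschitz constant less than $1$ in Hilbert's projective metric. Then $f_M$ has exactly one nonnegative critical point of norm one. This point is positive, it maximizes $f_M$, and the iterates of every positive vector converge to it.
\end{thm}

ShahverdiKondori and Chan \cite[Theorem 3.1]{sc} carried this theorem over to a completely positive map $\Phi$ and its norm
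$$\mixed=\max_{A=A^\dagger\ne0}f_\Phi(A),\qquad f_\Phi(A)=\frac{\sn{\Phi(A)}{q}}{\sn{A}{p}} .$$
Both papers divide the cone into parts, invoke the completeness of each normalized part in Hilbert's metric, and apply Banach's fixed point theorem.

This note proves the theorem of \cite{sc} (Theorem \ref{main} below) without those tools. Each step of the power method strictly increases $f_\Phi$ unless it starts at a fixed point. So every limit point of the iteration is fixed, and it remains only to see that there cannot be two fixed points. The limit is taken in the usual topology on a compact set that includes the singular matrices. We therefore need no comparison between Hilbert's metric and a norm, and no separate treatment of singular starting points.

The ascent argument is classical. For vectors it goes back to Boyd \cite{boyd}; see also \cite{higham} and, for general convex functions, \cite{jnrs}. The observation here is that it replaces the metric theory in \cite{sc}. The facts that fixed points are positive definite and that $f_\Phi(A)\le f_\Phi(|A|)$ also appear in \cite{sc}, and we prove both directly.

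The last theorem of the note, which the main proof does not use, removes the contraction hypothesis for $1<q\le p<\infty$, still with $\Phi^*\Phi$ fully indecomposable. This includes the case $p=q$ left open in \cite{sc}. Kochanowski, Fawzi and Rouz\'e \cite{kfr} have shown that the norm of a completely positive map can be computed efficiently for $p\ge q$. Our statement concerns uniqueness of the maximizer and convergence of the iteration, and it gives no running time.

\section{Preliminaries on $H^n_+$ and completely positive maps}

We write $H^n$, $H^n_+$ and $H^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices, with inner product $\ip{A}{B}=\tr(AB)$. The Schatten norms are $\sn{A}{r}=(\tr|A|^r)^{1/r}$. Throughout, $1<p,q<\infty$ and
$$\Sigma=\{A\in H^n_+:\sn{A}{p}=1\}.$$
This set is compact. Since $f_\Phi$ is constant on rays, critical points are counted in $\Sigma$.

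\begin{defi}
A map $\Phi:\C^{n\times n}\to\C^{m\times m}$ is completely positive if $\Phi(A)=\sum_iV_iAV_i^\dagger$ for finitely many $V_i\in\C^{m\times n}$. Its adjoint is $\Phi^*(B)=\sum_iV_i^\dagger BV_i$. The map $\Phi^*\Phi$ is fully indecomposable if $\rank\Phi^*\Phi(A)>\rank A$ for every singular nonzero $A\in H^n_+$.
\end{defi}

We use the standard duality of Schatten norms \cite{bhatia,lewis}. For $1<r<\infty$ and Hermitian $C$, H\"older's inequality takes the form
\begin{equation}\label{holder}
\sn{C}{r}=\max\{\ip{B}{C}:B=B^\dagger,\ \sn{B}{r^*}=1\}.
\end{equation}
If $C\neq0$, the norm is differentiable at $C$ and its gradient $J_{S_r}(C)$ is the only maximizer in \eqref{holder}. For nonzero $C\succeq0$,
$$J_{S_r}(C)=\frac{C^{r-1}}{\sn{C}{r}^{r-1}},\qquad\text{so that}\qquad J_{S_{r^*}}(J_{S_r}(C))=\frac{C}{\sn{C}{r}} .$$

\begin{defi}
The power method for $\Phi$ is the iteration $A_{k+1}=S_\Phi(A_k)$, where
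$$S_\Phi(A)=J_{S_{p^*}}(G(A)),\qquad G(A)=\Phi^*\big(J_{S_q}(\Phi(A))\big).$$
\end{defi}

For nonzero $A,B\in H^n_+$, Hilbert's projective distance is
$$d(A,B)=\inf\{\ln(\beta/\alpha):\alpha,\beta>0,\ \alpha B\preceq A\preceq\beta B\},$$
and $\kappa(S_\Phi)$ is the least Lipschitz constant of $S_\Phi$ on pairs at finite distance. For $A,B\in H^n_{++}$ the best $\alpha,\beta$ are the extreme eigenvalues of $B^{-1/2}AB^{-1/2}$. So $d(A,B)$ is then finite, and it vanishes only if $A$ and $B$ are proportional. The proof needs nothing else about $d$.

\section{The Perron--Frobenius theorem for $\mixed$}

In this section $\Phi\ne0$ is completely positive and $\Phi^*\Phi$ is fully indecomposable. (The condition $\Phi\neq0$ is automatic unless $n=1$.)

\begin{lemma}\label{kernel}
$S_\Phi$ is a continuous map from $H^n_+\setminus\{0\}$ to $\Sigma$, and its fixed points are positive definite.
\end{lemma}

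\begin{proof}
Let $0\ne A\succeq0$. Then $\Phi(A)\ne0$, by full indecomposability if $A$ is singular and because some $V_i\ne0$ otherwise. Also $G(A)\neq0$, since $\ip{G(A)}{A}=\sn{\Phi(A)}{q}$. So $S_\Phi$ is defined and continuous at $A$, with value in $\Sigma$.

The kernel of $\Phi(A)$ is $\{v:V_i^\dagger v\in\ker A\text{ for all }i\}$, which depends only on $\ker A$. The same holds for $\Phi^*$, and the maps $J_{S_r}$ preserve kernels. Hence $\ker S_\Phi(A)=\ker\Phi^*\Phi(A)$, and $S_\Phi$ raises the rank of $A$ if $A$ is singular.
\end{proof}

\begin{lemma}\label{ascent}
\begin{enumerate}
\item If $A\in\Sigma$ and $S_\Phi(A)\ne A$, then $f_\Phi(A)<f_\Phi(S_\Phi(A))$.
\item If $0\neq A\in H^n$, then $f_\Phi(A)\le f_\Phi(|A|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{holder}, $S_\Phi(A)$ is the only maximizer of $\ip{G(A)}{\cdot\,}$ on $\Sigma$. This gives the first part:
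$$f_\Phi(A)=\ip{G(A)}{A}<\ip{G(A)}{S_\Phi(A)}=\ip{J_{S_q}(\Phi(A))}{\Phi(S_\Phi(A))}\le f_\Phi(S_\Phi(A)).$$
For the second, let $B\in H^m$ and split $A$ and $B$ into positive and negative parts. Then
$$\ip{|B|}{\Phi(|A|)}-\ip{B}{\Phi(A)}=2\ip{B_+}{\Phi(A_-)}+2\ip{B_-}{\Phi(A_+)}\ge0 .$$
Taking absolute values preserves Schatten norms, so \eqref{holder} gives the claim.
\end{proof}

\begin{thm}[\cite{sc}, Theorem 3.1]\label{main}
Let $1<p,q<\infty$, let $\Phi\neq0$ be completely positive with $\Phi^*\Phi$ fully indecomposable, and suppose $\kappa(S_\Phi)\le\tau<1$. Then $f_\Phi$ has exactly one critical point $X$ in $\Sigma$. It is positive definite, $f_\Phi(X)=\mixed$, and the power method converges to $X$ from every nonzero $A_0\in H^n_+$.
\end{thm}

\begin{proof}
Any two fixed points $X,X'$ of $S_\Phi$ lie in $\Sigma\cap H^n_{++}$ by Lemma \ref{kernel}, and $d(X,X')\le\tau\,d(X,X')<\infty$ forces $X=X'$.

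Both $f_\Phi$ and $S_\Phi$ are constant on rays, so we may take $A_0\in\Sigma$. By Lemma \ref{ascent} the sequence $f_\Phi(A_k)$ is nondecreasing. If a subsequence $A_{k_j}$ tends to $A$, then $A_{k_j+1}\to S_\Phi(A)$, and so
$$f_\Phi(A)=\lim_k f_\Phi(A_k)=f_\Phi(S_\Phi(A)).$$
By the same lemma, $A$ is a fixed point. As $\Sigma$ is compact, it follows that a fixed point $X$ exists and that $A_k\to X$, since $X$ is the only limit point.

In particular $f_\Phi(A_0)\le f_\Phi(X)$ for every $A_0\in\Sigma$. By the second part of Lemma \ref{ascent}, $X$ maximizes $f_\Phi$ on $H^n\setminus\{0\}$, so it is a critical point. Conversely, if $A\in\Sigma$ and $\nabla f_\Phi(A)=G(A)-f_\Phi(A)J_{S_p}(A)$ vanishes, then $S_\Phi(A)=J_{S_{p^*}}(J_{S_p}(A))=A$, and so $A=X$.
\end{proof}

This completes the proof of the main theorem. The geometric rate that Banach's theorem would give is not lost. The matrix $A_n$ is positive definite because $S_\Phi$ raises ranks, and $d(A_{n+k},X)\le\tau^kd(A_n,X)$ by hypothesis.

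\medskip

We end with the range $p\ge q$. Corollary 3.1 of \cite{sc} derives the contraction hypothesis for $p>q$ from the formula $\kappa(J_{S_r})=r-1$. For matrices this formula fails when $r>2$, so that derivation applies only if $q\le2\le p$. Indeed, put $s=r-1>1$ and, for $0<\varepsilon<1$,
$$B_h=\begin{pmatrix}1&h\sqrt\varepsilon\\ h\sqrt\varepsilon&\varepsilon\end{pmatrix}.\qquad\text{Then}\qquad
\lim_{h\to0}\frac{d(B_h^s,B_0^s)}{d(B_h,B_0)}=\varepsilon^{(1-s)/2}\,\frac{1-\varepsilon^s}{1-\varepsilon},$$
which is unbounded as $\varepsilon\to0$. (We claim no priority for this restriction, which to our recollection is noted in \cite{kfr}.)

However, the proof above used the contraction only in its first sentence, to exclude a second fixed point. For $p\ge q$ concavity can do this instead. The argument adapts the variational proof of Lieb's concavity theorem \cite{lieb,pw,ando}, and treats equality through the integrand as in \cite{jr}. Concave reformulations of the norm problem appear in \cite{steinberg} for nonnegative matrices and in \cite{kfr} for completely positive maps.

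\begin{thm}\label{pq}
Let $1<q\le p<\infty$ and let $\Phi\neq0$ be completely positive with $\Phi^*\Phi$ fully indecomposable. Then the conclusions of Theorem \ref{main} hold with no assumption on $\kappa(S_\Phi)$.
\end{thm}

\begin{proof}
It suffices to show that any two fixed points $X_1,X_2\in\Sigma\cap H^n_{++}$ are equal. Put $\lambda_j=f_\Phi(X_j)$ and assume $\lambda_1\le\lambda_2$. Replacing $\C^m$ by the sum of the ranges of the $V_i$ changes none of $f_\Phi$, $S_\Phi$ and $\Phi^*\Phi$, and it makes $Y_j=J_{S_q}(\Phi(X_j))$ positive definite. We have $\tr X_j^p=\tr Y_j^{q^*}=1$ and
\begin{equation}\label{pair}
\Phi(X_j)=\lambda_jY_j^{q^*-1},\qquad \Phi^*(Y_j)=\lambda_jX_j^{p-1}.
\end{equation}
The first equation restates the definition of $Y_j$. The second holds up to a scalar because $X_j$ is fixed, and pairing with $X_j$ identifies the scalar. For $P\in H^n_{++}$ and $Q\in H^m_{++}$ let
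$$g(P,Q)=\ip{Q^{1/q^*}}{\Phi(P^{1/q})}.$$
With $P_j=X_j^q$ and $Q_j=Y_j^{q^*}$ we have $g(P_j,Q_j)=\lambda_j$.

We first write $g$ as an integral of minima. For $t>0$ and $Z\in\C^{m\times n}$ put
$$E_{i,t}(Z;P,Q)=\tr\big((V_i-Z)^\dagger Q(V_i-Z)\big)+t\tr(ZPZ^\dagger).$$
In orthonormal bases where $P=\operatorname{diag}(x_b)$, $Q=\operatorname{diag}(y_a)$ and $V_i=(v_{ab})$, this equals $\sum_{a,b}\big(y_a|v_{ab}-z_{ab}|^2+tx_b|z_{ab}|^2\big)$. Its unique minimizer $Z_{i,t}(P,Q)$ and its minimum are given by
\begin{equation}\label{minimizer}
z_{ab}=\frac{v_{ab}}{1+tx_b/y_a},\qquad \min_ZE_{i,t}(Z;P,Q)=\sum_{a,b}\frac{tx_b|v_{ab}|^2}{1+tx_b/y_a}.
\end{equation}
Let $d\mu(t)=c^{-1}t^{-1-1/q}\,dt$, where $c=\int_0^\infty u^{-1/q}(1+u)^{-1}du<\infty$. The substitution $u=tx_b/y_a$ gives
$$\sum_i\int_0^\infty\min_ZE_{i,t}(Z;P,Q)\,d\mu(t)=\sum_i\tr\big(Q^{1/q^*}V_iP^{1/q}V_i^\dagger\big)=g(P,Q).$$

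Now freeze the minimizers at $(P_1,Q_1)$ and set
$$L(P,Q)=\sum_i\int_0^\infty E_{i,t}\big(Z_{i,t}(P_1,Q_1);P,Q\big)\,d\mu(t).$$
This is finite, because $P\preceq\gamma P_1$ and $Q\preceq\gamma Q_1$ for some $\gamma>0$. It is linear in $(P,Q)$, and $L\ge g$ with equality at $(P_1,Q_1)$. Hence $L$ is the derivative of $g$ at that point. If a Hermitian $K$ commutes with $R_1\succ0$, the gradient of $R\mapsto\ip{K}{R^\theta}$ at $R_1$ is $\theta KR_1^{\theta-1}$ (apply \cite[Theorem V.3.3]{bhatia} in a common eigenbasis). By \eqref{pair} this applies in both variables, and
$$L(P,Q)=\frac{\lambda_1}{q}\tr(X_1^{p-q}P)+\frac{\lambda_1}{q^*}\tr Q .$$
Since $p\ge q$, H\"older's inequality gives $\tr(X_1^{p-q}X_2^q)\le1$. Therefore
$$\lambda_2=g(P_2,Q_2)\le L(P_2,Q_2)\le\lambda_1\le\lambda_2 .$$

So $g(P_2,Q_2)=L(P_2,Q_2)$. The integrands are continuous in $t$ and the minimizers are unique, so $Z_{i,t}(P_1,Q_1)=Z_{i,t}(P_2,Q_2)$ for all $i$ and all $t>0$. By \eqref{minimizer},
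$$\lim_{t\to0}\frac{V_i-Z_{i,t}(P,Q)}{t}=Q^{-1}V_iP,\qquad \lim_{t\to\infty}t\,Z_{i,t}(P,Q)^\dagger=P^{-1}V_i^\dagger Q .$$
Each limit takes the same value at $(P_1,Q_1)$ and at $(P_2,Q_2)$. With $T=P_2P_1^{-1}$ and $U=Q_2Q_1^{-1}$, this says $V_iT=UV_i$ and $TV_i^\dagger=V_i^\dagger U$. Thus $T$ commutes with every $V_l^\dagger V_i$. If $\Pi$ is the orthogonal projection onto an eigenspace $W\neq0$ of $T$, then
$$\Phi^*\Phi(\Pi)=\sum_{i,l}(V_l^\dagger V_i)\,\Pi\,(V_l^\dagger V_i)^\dagger$$
has range inside $W$. Full indecomposability forces $W=\C^n$. So $T$ is a scalar, $X_1$ and $X_2$ are proportional, and $X_1=X_2$ because both lie in $\Sigma$.
\end{proof}

\end{document}
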